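\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\setlist[enumerate,1]{itemsep=0ex,parsep=0.5ex,label={\rm(\alph*)},leftmargin=*}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\one}{\mathbf 1}
\newcommand{\ve}{\varepsilon}
\newcommand{\h}{\hfill\square}
\DeclareMathOperator{\qri}{qri}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\acl}{acl}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
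{\bf Convex Calculus and Duality in Hilbert Spaces\\ under Symmetry and Quasi-Relative Interior Conditions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} This paper studies the groups of linear isometries of a real Hilbert space for which Rockafellar's sum rules and Fenchel duality hold for all invariant lower semicontinuous convex functions, with relative interiors replaced by quasi-relative interiors. For an arbitrary group, we prove that this qualification always yields strong duality with locally bounded dual solutions if and only if the orbits have a certain refinement property. The sum rules then hold for any finite number of invariant functions together with a polyhedral function that need not be invariant. For compact groups, reflection groups, permutation groups, and the orthogonal group acting on symmetric tensors we obtain a dichotomy: either this whole calculus holds, or two invariant sublinear functions that are finite on a dense subspace produce an infinite duality gap. A permutation group acting on $\ell^2(I)$ gives the first alternative exactly when only finitely many points have finite orbits and fixing finitely many points makes no other orbit finite. Symmetric tensors over $\ell^2$ give it exactly in orders one and two.\par}

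\section{Introduction}

Convex calculus in finite dimensions rests on one qualification condition. Rockafellar proved that the conjugate and subdifferential sum rules hold whenever some point lies in the domains of the polyhedral summands and in the \emph{relative interiors} of the domains of all the others \cite[Theorems 20.1 and 23.8]{r}. In infinite dimensions the relative interior is often empty, and Borwein and Lewis \cite{bl} introduced the \emph{quasi-relative interior} to replace it. Building on a separation theorem of Ng and Song \cite{ns}, Cuong, Mordukhovich, Nam, and Sandine \cite{cmns} showed that Rockafellar's rules survive this replacement in every locally convex space, provided that only one summand is nonpolyhedral.

With two nonpolyhedral summands the rules fail, already for the indicator functions of two closed subspaces with nonclosed sum; cf.\ \cite{gt,lnty}. The usual remedy is a stronger interiority condition such as that of Attouch and Brezis \cite{ab}, but it excludes many natural domains. The proof in \cite{cmns,ns} points in another direction. It uses the invariance of a polyhedron under a large group of translations in order to pass to a finite-dimensional quotient. Many nonpolyhedral functions, among them entropies, risk measures, and spectral functions, also have large groups of symmetries. This leads us to ask: {\em Which symmetries make the quasi-relative interior condition sufficient?}

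We study this question for groups of linear isometries of a Hilbert space and for lower semicontinuous (l.s.c.) convex functions. Theorem~\ref{main} characterizes, among all such groups, those for which the condition gives strong duality with locally bounded dual solutions. For these groups Rockafellar's rules hold with any number of invariant nonpolyhedral summands (Theorem~\ref{calc}). We then treat reflection groups, compact groups, permutation groups, and symmetric tensors (Theorems~\ref{refl}, \ref{compact}, \ref{perm}, and \ref{tensor}). In these four classes the boundedness requirement can be dropped, since every group that violates the criterion admits an infinite duality gap. We do not know whether it can be dropped for every group.

The closest earlier results concern one particular group. Landsberger and Meilijson \cite{lm} showed that an allocation of a random variable can be improved to a comonotone one, and this was used in \cite{fs,jst} to prove the exactness of infimal convolutions of law-invariant and cash-invariant functions. Our refinement property is an abstract form of that idea. The order on which it is based is the group majorization of \cite{ep}, and its error term involves the seminorms of group-weak convergence used in concentration compactness \cite{tf}. Conjugates and subgradients of a single invariant function have been computed in \cite{brlz,bbc,le}. We are not aware of earlier results that determine which groups admit a sum rule.

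Section 2 collects the notation and gives a construction of duality gaps. The general criterion and the resulting calculus are established in Section 3. Section 4 deals with reflection groups and compact groups, Section 5 with permutation groups, and Section 6 with tensors.

\section{Preliminaries}

Let $H$ be a real Hilbert space identified with its dual. The {\em normal cone} to a convex set $\Omega\subset H$ at $\bar x\in\Omega$ and the {\em quasi-relative interior} of $\Omega$ are
\begin{align*}
N(\bar x;\Omega)&:=\big\{w\in H\;\big|\;\la w,x-\bar x\ra\le0\ \text{ for all }x\in\Omega\big\},\\
\qri(\Omega)&:=\big\{x\in\Omega\;\big|\;\overline{\cone}(\Omega-x)\ \text{ is a subspace}\big\}.
\end{align*}
A point $\bar x\in\Omega$ lies in $\qri(\Omega)$ exactly when $N(\bar x;\Omega)$ is a subspace \cite[Proposition 2.8]{bl}. It follows that $\qri(\Omega_1)\cap\qri(\Omega_2)\ne\emptyset$ implies $0\in\qri(\Omega_1-\Omega_2)$.

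We write $f^*$ for the Fenchel conjugate of $f\colon H\to(-\infty,\infty]$. Given proper convex functions $f_1,f_2$, an {\em optimal splitting} of $w\in\dom(f_1+f_2)^*$ is a pair $(u,v)$ such that
\begin{equation*}
u+v=w\quad\text{and}\quad(f_1+f_2)^*(w)=f_1^*(u)+f_2^*(v).
\end{equation*}
Its existence means that the problem of minimizing $f_1+f_2-\la w,\cdot\ra$ has the same value as its Fenchel dual and that the dual has a solution. If $f_1,f_2$ are l.s.c.\ and their domains intersect, then the biconjugate theorem gives
\begin{equation}\label{epi}
\epi(f_1+f_2)^*=\overline{\epi f_1^*+\epi f_2^*}.
\end{equation}
A function is {\em polyhedral} if its epigraph is a finite intersection of closed half-spaces. We need the following case of \cite[Theorem 6.3]{cmns}.

\begin{Theorem}\label{poly} Let $f_0,f$ be proper convex functions on $H$, where $f_0$ is polyhedral and $\dom f_0\cap\qri(\dom f)\ne\emptyset$. Then every $w\in\dom(f_0+f)^*$ has an optimal splitting.
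\end{Theorem}

Throughout the paper, $G$ is a group of linear isometries of $H$ onto itself, and $\Gamma_G$ is the class of proper l.s.c.\ convex functions $f$ with $f\circ\gamma=f$ for all $\gamma\in G$. This class is closed under conjugation. We denote by $K(u)$ the closed convex hull of the orbit $Gu$, which is weakly compact, and write $u'\prec u$ if $u'\in K(u)$. The relation $\prec$ is transitive, and
\begin{equation}\label{mono}
f(u')\le f(u)\quad\text{whenever }f\in\Gamma_G\text{ and }u'\prec u.
\end{equation}
Let $P$ be the orthogonal projection onto the subspace $H^G$ of fixed vectors. The element of least norm in $K(u)$ is fixed by $G$, and $P$ is constant on $K(u)$. Hence $Pu\prec u$. For $u,x\in H$ and a finite, possibly empty, family $F$ of vectors we put
\begin{equation*}
\sigma_u(x):=\sup_{\gamma\in G}\la\gamma u,x\ra,\qquad p_F(u):=\sum_{a\in F}\ \sup_{\gamma\in G}|\la\gamma u,a\ra|.
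\end{equation*}

\begin{Definition} The group $G$ {\sc has a gap} if there are sublinear functions $f_1,f_2\in\Gamma_G$, finite on a common dense subspace, and $w\in H$ such that
\begin{equation*}
f_1+f_2\ge\la w,\cdot\ra\quad\text{and}\quad w\notin\partial f_1(0)+\partial f_2(0).
\end{equation*}
\end{Definition}

In this situation $0\in\qri(\dom f_1)\cap\qri(\dom f_2)$, and yet the subdifferential sum rule fails at the origin. Since $f_i^*$ is the indicator function of $\partial f_i(0)$, the dual value is $-\infty$, while $f_1+f_2-\la w,\cdot\ra$ has minimum $0$. All our gaps come from sequences $(u_n),(v_n)$ with $u_n+v_n\to w$ by setting
\begin{equation}\label{sup}
f_1:=\sup_n\sigma_{u_n},\qquad f_2:=\sup_n\sigma_{v_n}.
\end{equation}
These are sublinear members of $\Gamma_G$ with $f_1+f_2\ge\la w,\cdot\ra$.

\begin{Lemma}\label{gap} Suppose that the functions \eqref{sup} are finite on a dense subspace $E$. Assume that there are $y\in H$, an orthonormal sequence $(e_j)\subset E$, and $c>0$ such that:
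\begin{enumerate}
\item $f_1(y)+f_2(y)\le\la w,y\ra$.
\item Every sequence $\xi_k\in\bigcup_nGu_n$ that is maximizing, in the sense that $\la\xi_k,y\ra\to f_1(y)$, satisfies $\liminf_k\la\xi_k,e_j\ra\ge c$ for all $j$.
\end{enumerate}
Then $G$ has a gap.
\end{Lemma}
{\bf Proof.} Suppose that $w=u+v$ with $\la u,\cdot\ra\le f_1$ and $\la v,\cdot\ra\le f_2$. By (a) we have $\la u,y\ra=f_1(y)$. Fix $j$ and choose $\xi_k\in\bigcup_nGu_n$ with
\begin{equation*}
\la\xi_k,y-e_j/k\ra\ge\la u,y-e_j/k\ra-1/k^2.
\end{equation*}
The numbers $\la\xi_k,e_j\ra$ are bounded since $f_1(\pm e_j)<\infty$, and so $(\xi_k)$ is maximizing. The same inequality together with $\la\xi_k,y\ra\le\la u,y\ra$ gives $\la\xi_k,e_j\ra\le\la u,e_j\ra+1/k$. Thus $\la u,e_j\ra\ge c$ for all $j$, which contradicts Bessel's inequality. $\h$

\begin{Example}\label{fixed}{\rm If $\dim H^G=\infty$, then $G$ has a gap. Take mutually orthogonal fixed vectors $b_0,b_1,\ldots$ of norm at least one and put
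\begin{equation*}
u_n:=(1-1/n)b_0+\sum_{j=1}^nb_j,\qquad v_n:=(1-1/n)b_0-\sum_{j=1}^nb_j,\qquad y:=b_0.
\end{equation*}
The functions \eqref{sup} are finite on $\spn\{b_j\}+\{b_j\}^\perp$, and $n\to\infty$ along every maximizing sequence. Lemma~\ref{gap} applies with $e_j:=b_j/\|b_j\|$ and $c:=1$.}
\end{Example}

\section{Conjugate Calculus under the Refinement Property}

A {\em refinement} of $(u,v)\in H\times H$ is a pair $(u',v')$ with $u'\prec u$, $v'\prec v$, and $u'+v'=u+v$. The refinements of $(u,v)$ form a nonempty weakly compact convex set, and we denote by $\rho(u,v)$ the minimum of $\|u'\|$ over this set.

\begin{Definition} The group $G$ has the {\sc refinement property} if there are $M\ge0$ and a finite family $F$ in $H$ such that
\begin{equation}\label{RP}
\rho(u,v)\le M\|u+v\|+p_F(u)\quad\text{for all }u,v\in H.
\end{equation}
\end{Definition}

This says that averaging over $G$ removes the cancellation between $u$ and $v$, except for the part that finitely many orbits can detect. The property always holds in finite dimensions, where one can take an orthonormal basis for $F$.

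\begin{Lemma}\label{sep} For $R\ge0$ we have $\rho(u,v)\le R$ if and only if
\begin{equation}\label{test}
\sigma_u(x)+\sigma_v(y)\ge\la u+v,y\ra-R\|x-y\|\quad\text{for all }x,y\in H.
\end{equation}
\end{Lemma}
{\bf Proof.} The inequality $\rho(u,v)\le R$ means that the weakly compact convex sets $K(u)\times K(v)$ and $\{(u',u+v-u')\mid\|u'\|\le R\}$ intersect. Condition \eqref{test} says that no pair $(x,y)$ separates them strictly. $\h$

\begin{Theorem}{\bf(characterization of duality under symmetry).}\label{main} For any group $G$ of linear isometries of $H$ the following assertions are equivalent:
\begin{enumerate}
\item $G$ has the refinement property.
\item Whenever $f_1,f_2\in\Gamma_G$ and $0\in\qri(\dom f_1-\dom f_2)$, there is $c>0$ such that every $w\in\dom(f_1+f_2)^*$ has an optimal splitting $(u,v)$ with
\begin{equation}\label{bound}
\|u\|\le c\big(1+\|w\|+|(f_1+f_2)^*(w)|\big).
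\end{equation}
\item Whenever $f_1,f_2\in\Gamma_G$ and $\qri(\dom f_1)\cap\qri(\dom f_2)\ne\emptyset$, every convergent sequence $(w_n)$ on which $(f_1+f_2)^*$ is bounded has a bounded sequence of optimal splittings.
\end{enumerate}
In particular, a group with the refinement property has no gap.
\end{Theorem}
{\bf Proof.} Assume (a) and take $f_1,f_2$ as in (b). Then $Y:=\overline{\cone}(\dom f_1-\dom f_2)$ is a closed invariant subspace, whose orthogonal projection we denote by $P_Y$. Suppose that the closed convex set
\begin{equation*}
\Lambda(w,r):=\big\{u\in H\;\big|\;f_1^*(u)+f_2^*(w-u)\le r\big\}
\end{equation*}
is nonempty, and let $u$ be its element of least norm. Each vector of $Y^\perp$ defines a functional that is constant on $\dom f_1\cup\dom f_2$. Hence $\Lambda(w,r)+Y^\perp=\Lambda(w,r)$, and so $u\in Y$. By \eqref{mono}, every refinement $(u',v')$ of $(u,w-u)$ has $u'\in\Lambda(w,r)$. Therefore
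\begin{equation}\label{least}
\|u\|\le M\|w\|+p_F(u).
\end{equation}
For each $a\in F$ and each sign, choose $t\ge0$, $x\in\dom f_1$, and $y\in\dom f_2$ such that $\|\pm P_Ya-t(x-y)\|\le1/(2|F|)$. For all $\gamma\in G$, the invariance of $f_i^*$ and the Fenchel--Young inequality give
\begin{equation*}
\la\gamma u,x-y\ra=\la\gamma u,x\ra+\la\gamma(w-u),y\ra-\la\gamma w,y\ra\le r+f_1(x)+f_2(y)+\|w\|\,\|y\|.
\end{equation*}
Since $\la\gamma u,a\ra=\la\gamma u,P_Ya\ra$, we obtain $p_F(u)\le\|u\|/2+c'(1+\|w\|+|r|)$ with $c'$ independent of $(w,r)$. Then \eqref{least} yields $\|u\|\le c(1+\|w\|+|r|)$. By weak compactness and the weak lower semicontinuity of $f_i^*$, this estimate shows that the set
\begin{equation*}
\big\{(w,r)\;\big|\;\Lambda(w,r)\ne\emptyset\big\}=\epi f_1^*+\epi f_2^*
\end{equation*}
is closed. By \eqref{epi} we may thus take $r=(f_1+f_2)^*(w)$, which proves (b). It is clear that (b) implies (c).

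Suppose now that (c) holds and (a) fails. Example~\ref{fixed} shows that $\dim H^G<\infty$. Observe that $K(u)=Pu+K(u-Pu)$, that $p_F(u-Pu)=p_{(I-P)F}(u)$, and that $\|Pu\|\le p_B(u)$ for an orthonormal basis $B$ of $H^G$. Consequently, for every $M$ and $F$, inequality \eqref{RP} is violated by some $u,v\in(H^G)^\perp$. Apply this to $(\lambda,\lambda F)$ with $\lambda$ large, scale the pair so that $\rho(u,v)=n+1$, and use Lemma~\ref{sep}. In this way, for any $n\in\N$, $\eta>0$, and finite $F$, we find $u,v\in(H^G)^\perp$ and $x,y\in H$ with
\begin{equation}\label{viol}
\max\big\{\|u+v\|,\,p_F(u),\,p_F(v)\big\}\le\eta,\qquad\sigma_u(x)+\sigma_v(y)<\la u+v,y\ra-n\|x-y\|.
\end{equation}
Here $\sigma_u,\sigma_v\ge0$, because $0=Pu\prec u$ and $0=Pv\prec v$.

We construct $u_n,v_n,x_n,y_n$ and $\ve_n>0$ inductively. At step $n$, use \eqref{viol} with $\eta:=\min\{1/n,\ve_1,\ldots,\ve_{n-1}\}$ and with $F$ consisting of $u_j,v_j,x_j,y_j$ for $j<n$. Multiply $(x_n,y_n)$ by a small positive number so that $\|y_n\|\le1$ and that $\sigma_{u_j}(x_n)\le\ve_j$, $\sigma_{v_j}(y_n)\le\ve_j$ for $j<n$. Put $w_n:=u_n+v_n$ and define $\ve_n\in(0,1]$ by
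\begin{equation*}
5\ve_n:=\la w_n,y_n\ra-n\|x_n-y_n\|-\sigma_{u_n}(x_n)-\sigma_{v_n}(y_n).
\end{equation*}
Consider the following members of $\Gamma_G$:
\begin{equation*}
f_1:=\sup_n\max\{\sigma_{u_n}-\ve_n,0\},\qquad f_2:=\sup_n\max\{\sigma_{v_n}-\ve_n,0\}.
\end{equation*}
Both are finite at all the vectors $\pm\gamma u_j$, $\pm\gamma v_j$ and vanish on the orthogonal complement of these vectors. Hence $N(0;\dom f_i)=\{0\}$, and the qualification condition in (c) holds. Moreover, $w_n\to0$ and $0\le(f_1+f_2)^*(w_n)\le2\ve_n$. The construction also gives $f_1(x_n)\le\sigma_{u_n}(x_n)+\ve_n$ and $f_2(y_n)\le\sigma_{v_n}(y_n)+\ve_n$. Thus any optimal splitting $(u,v)$ of $w_n$ satisfies
\begin{equation*}
2\ve_n\ge\la u,x_n-y_n\ra+\la w_n,y_n\ra-f_1(x_n)-f_2(y_n)\ge(n-\|u\|)\|x_n-y_n\|+3\ve_n.
\end{equation*}
It follows that $\|u\|>n$, contrary to (c). $\h$

\begin{Remark}\label{empty}{\rm The qualification condition was used only to estimate $p_F(u)$ in \eqref{least}. If \eqref{RP} holds with $F=\emptyset$, then $\dom f_1\cap\dom f_2\ne\emptyset$ already gives optimal splittings with $\|u\|\le M\|w\|$.}
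\end{Remark}

Next we obtain Rockafellar's rules with several nonpolyhedral summands.

\begin{Theorem}{\bf(sum rules under symmetry).}\label{calc} Let $G$ have the refinement property, let $f_1,\ldots,f_m\in\Gamma_G$, and let $f_0$ be any proper polyhedral function. Suppose that
\begin{equation}\label{QC}
\dom f_0\cap\qri(\dom f_1)\cap\cdots\cap\qri(\dom f_m)\ne\emptyset,
\end{equation}
and put $f:=f_0+\cdots+f_m$. Then for all $w\in\dom f^*$ and $x\in\dom f$ we have
\begin{equation*}
f^*(w)=\min\Big\{\sum_{i=0}^mf_i^*(u_i)\;\Big|\;\sum_{i=0}^mu_i=w\Big\},\qquad\partial f(x)=\sum_{i=0}^m\partial f_i(x).
\end{equation*}
\end{Theorem}
{\bf Proof.} Take $\bar x$ from the set in \eqref{QC}. For $m\ge2$ we first show that $\bar x\in\qri(\dom\varphi)$, where $\varphi:=f_1+f_2$. Let $w\in N(\bar x;\dom\varphi)$ and $w_0\in\dom\varphi^*$. For $k\in\N$ we have
\begin{equation*}
\la w_0+kw,\bar x\ra-\varphi(\bar x)\le\varphi^*(w_0+kw)\le\varphi^*(w_0)+k\la w,\bar x\ra.
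\end{equation*}
By \eqref{bound}, there are optimal splittings $(u_k,v_k)$ of $w_0+kw$ such that $(u_k/k,v_k/k)$ has a weak cluster point $(u,v)$, and then $u+v=w$. For $x\in\dom f_1$ and $y\in\dom f_2$,
\begin{equation*}
\la u_k,x\ra+\la v_k,y\ra\le f_1(x)+f_2(y)+\varphi^*(w_0)+k\la w,\bar x\ra.
\end{equation*}
Dividing by $k$ and passing to the limit gives $\la u,x-\bar x\ra+\la v,y-\bar x\ra\le0$. Hence $u\in N(\bar x;\dom f_1)$ and $v\in N(\bar x;\dom f_2)$. These cones are subspaces, so $-w\in N(\bar x;\dom\varphi)$, as required.

By Theorem~\ref{main} and induction, the conjugate formula holds for $f_1+\cdots+f_m$, and $\bar x$ lies in the quasi-relative interior of the domain of this sum. Theorem~\ref{poly} then allows us to add $f_0$. Finally, if $w\in\partial f(x)$ and $u_0,\ldots,u_m$ attain the minimum, then the nonnegative numbers $f_i(x)+f_i^*(u_i)-\la u_i,x\ra$ add up to zero. Thus $u_i\in\partial f_i(x)$ for all $i$. The reverse inclusion needs no assumptions. $\h$

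\medskip
For indicator functions, Theorem~\ref{calc} is the normal cone intersection rule for a polyhedron and finitely many closed convex invariant sets.

\section{Reflection Groups and Compact Groups}

A {\em reflection} is a map $x\mapsto x-2\la x,r\ra r$ with $\|r\|=1$.

\begin{Theorem}{\bf(reflection groups).}\label{refl} Let $G$ be generated by reflections. Then
\begin{equation}\label{reflest}
\rho(u,v)\le\|u+v\|+\|Pu\|\quad\text{for all }u,v\in H.
\end{equation}
Hence $G$ has the refinement property if $\dim H^G<\infty$, and it has a gap otherwise.
\end{Theorem}
{\bf Proof.} Let $R$ be the set of unit vectors whose reflections belong to $G$, so that $H^G=R^\perp$. Choose a refinement $(u',v')$ minimizing $\|u'\|^2+\|v'\|^2$. If $\la u',r\ra>0>\la v',r\ra$ for some $r\in R$, then $(u'-tr,v'+tr)$ is a better refinement for small $t>0$. Therefore $\la u',r\ra\la v',r\ra\ge0$ for all $r\in\overline R$.

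Take a finite set $R_0\subset R$ with span $Z$. Let $W$ be the closure of the group generated by the corresponding reflections; it is compact. For $r\in R_0$ use the Haar measure of $W$ to define
\begin{equation*}
Tx:=\int_W\la x,\gamma r\ra\,\gamma r\,d\gamma.
\end{equation*}
This operator commutes with $W$, and so each element of $R_0$ is an eigenvector of $T$. Since $\la Tr,r\ra>0$, it follows that $T$ is a positive multiple of the orthogonal projection onto $Z_r:=\spn(Wr)$, and that each element of $R_0$ lies in $Z_r$ or in $Z_r^\perp$. Thus the spaces $Z_r$ are pairwise equal or orthogonal, and they span $Z$. From $\la Tu',v'\ra\ge0$ we get $\la P_Zu',v'\ra\ge0$. Letting $R_0$ increase gives $\la u'-Pu',v'-Pv'\ra\ge0$, whence $\|u'-Pu'\|\le\|u+v\|$. As $Pu'=Pu$, this proves \eqref{reflest}. For the last assertion, take an orthonormal basis of $H^G$ for $F$ or use Example~\ref{fixed}. $\h$

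\begin{Example}{\rm Let $G$ consist of the invertible measure-preserving transformations of $[0,1]$, acting on $L^2[0,1]$. The permutations of the dyadic intervals of a given length act on the corresponding step functions as a reflection group that fixes only the constants. Hence $\rho(u,v)\le\|u+v\|+|\int u|$ for dyadic step functions, and by \eqref{test} this extends to all $u,v$ by continuity. The estimate also follows from comonotone improvement \cite{fs,lm}. Thus Theorem~\ref{calc} applies to all proper l.s.c.\ convex law-invariant functions on $L^2[0,1]$.}
\end{Example}

Now let $G$ be compact in the strong operator topology, and let $G_z$ denote the stabilizer of $z$. By the Peter--Weyl theorem, the finite-dimensional invariant subspaces of any closed invariant subspace have dense union in it. A vector $z$ of a finite-dimensional invariant subspace $Z$ is {\em principal} in $Z$ if for every $x\in Z$ there is $\gamma\in G$ with $G_z\subset G_{\gamma x}$. Principal vectors are dense in $Z$ by the principal orbit theorem \cite[Theorem IV.3.1]{br}. If $z$ is principal in $Z$ for $G$, and $z'$ is principal for $G_z$ in a $G$-invariant subspace $Z'\perp Z$, then two applications of the definition show that $z+z'$ is principal in $Z+Z'$ for $G$.

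\begin{Theorem}{\bf(compact groups).}\label{compact} For a compact group $G$ the following are equivalent:
\begin{enumerate}
\item $G$ has the refinement property.
\item $G$ has no gap.
\item Every finite-dimensional invariant subspace is contained in another one, $H_0$, having a principal vector $z$ such that the action of $G_z$ on $H_0^\perp$ satisfies \eqref{RP} with $F=\emptyset$.
\end{enumerate}
\end{Theorem}
{\bf Proof.} We know that (a) implies (b). Assume (c), take $H_0$ and $M$ from it, and let the subscripts $0$ and $1$ indicate components in $H_0$ and $H_0^\perp$. Fix $u,v,x,y\in H$. Some conjugate $L$ of $G_z$ fixes $y_0$, and $(u_1,v_1)$ has an $L$-refinement $(u_1',v_1')$ with $\|u_1'\|\le M\|u+v\|$. Taking the suprema over $L$ only, we get
\begin{equation*}
\sigma_u(x)\ge\la u_0,y_0\ra-\|u_0\|\,\|x-y\|+\la u_1',x_1\ra,\qquad\sigma_v(y)\ge\la v_0,y_0\ra+\la v_1',y_1\ra.
\end{equation*}
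Adding these inequalities gives \eqref{test} with $R=M\|u+v\|+\|u_0\|$. Hence (a) holds with an orthonormal basis of $H_0$ as $F$.

Suppose finally that (c) fails for a subspace $Z_0$, which we may assume to be nonzero. Choose a principal vector $z_0\ne0$ in $Z_0$ and put $L_0:=G_{z_0}$. We construct further finite-dimensional $G$-invariant subspaces $Z_j$, all mutually orthogonal, and vectors $z_j,U_j,V_j\in Z_j$ for $j\ge1$. With $L_j:=L_{j-1}\cap G_{z_j}$, they will have the following properties:
\begin{itemize}
\item[(i)] $z_j$ is principal in $Z_j$ for $L_{j-1}$, and $L_j$ fixes $U_j$.
\item[(ii)] $\|U_j\|\ge1$ and $\|U_j+V_j\|\le2^{-j}$.
\item[(iii)] The functions $\gamma\mapsto\la\gamma U_j,z_j\ra$ and $\gamma\mapsto\la\gamma V_j,z_j\ra$ attain their maxima over $L_{j-1}$ exactly on $L_j$.
\end{itemize}
At step $j$, the group $L_{j-1}$ is the stabilizer of a principal vector in $H_0:=Z_0+\cdots+Z_{j-1}$. By the failure of (c), scaling, and Lemma~\ref{sep}, there are $u,v,x,y\in H_0^\perp$ such that
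\begin{equation}\label{cviol}
\|u+v\|<2^{-j},\qquad\sigma_u(x)+\sigma_v(y)<\la u+v,y\ra-2\|x-y\|,
\end{equation}
where $\sigma$ now refers to $L_{j-1}$. By continuity we may place these four vectors in a finite-dimensional $G$-invariant subspace $Z_j\subset H_0^\perp$. Given $\ve>0$, Moreau envelopes provide $L_{j-1}$-invariant convex $C^1$ functions $\varphi_1,\varphi_2$ on $Z_j$ with
\begin{equation*}
\sigma_u-\ve/2\le\varphi_1\le\sigma_u,\qquad\sigma_v-\ve/2\le\varphi_2\le\sigma_v.
\end{equation*}
The function $\psi:=\varphi_1+\varphi_2-\la u+v,\cdot\ra$ satisfies $\psi\ge-\ve$ and $\psi(0)\le0$. Hence the minimizer $z$ of $\psi+\ve\|\cdot\|^2$ has $\|z\|\le1$. The gradients $U:=\nabla\varphi_1(z)$ and $V:=\nabla\varphi_2(z)$ satisfy $U+V=u+v-2\ve z$, and convexity gives
\begin{align*}
\sigma_u(x)+\sigma_v(y)&\ge\varphi_1(z)+\varphi_2(z)+\la U,x-y\ra+\la U+V,y-z\ra\\
&\ge\la u+v,y\ra+\la U,x-y\ra-\ve(3+2\|y\|).
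\end{align*}
For small $\ve$ we deduce from \eqref{cviol} that $\|U\|>2$ and $\|U+V\|<2^{-j}$. Choose a principal $z_j$ near $z$ and a small $t>0$ so that
\begin{equation*}
U_j:=\nabla\varphi_1(z_j)+tz_j,\qquad V_j:=\nabla\varphi_2(z_j)+tz_j
\end{equation*}
satisfy (ii). The invariance of $\varphi_1$ gives (i). Invariance and convexity give $\la\nabla\varphi_i(z_j),\gamma^{-1}z_j-z_j\ra\le0$ for $\gamma\in L_{j-1}$, while $\la z_j,\gamma^{-1}z_j-z_j\ra<0$ unless $\gamma z_j=z_j$. This proves (iii).

Now define $f_1,f_2$ by \eqref{sup} with
\begin{equation*}
u_n:=(1-1/n)z_0+\sum_{j=1}^nU_j,\qquad v_n:=(1-1/n)z_0+\sum_{j=1}^nV_j.
\end{equation*}
By (ii), the sums $u_n+v_n$ converge to some $w$. Both functions are finite on the algebraic sum of the $Z_j$ and on its orthogonal complement. Suppose that $w=u+v$ with $u\in\partial f_1(0)$ and $v\in\partial f_2(0)$. Then $u$ lies in the closed convex hull of $\bigcup_nGu_n$. For each $j$, the $Z_j$-component of $\gamma u_n$ extends continuously to the compact space $G\times(\N\cup\{\infty\})$. By weak$^*$ compactness, there is a Radon probability measure $\mu$ on this space such that every component of $u$ is the $\mu$-integral of the corresponding component of $\gamma u_n$. Represent $v$ by a measure $\nu$ in the same way.

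The equality $\la u+v,z_0\ra=2\|z_0\|^2$ forces both measures to be concentrated on $L_0\times\{\infty\}$. If they are concentrated on $L_{j-1}\times\{\infty\}$, then (iii) and the equality $\la u+v,z_j\ra=\la U_j+V_j,z_j\ra$ force them onto $L_j\times\{\infty\}$. By (i), the $Z_j$-component of $u$ equals $U_j$ for every $j\ge1$. This contradicts (ii), and so $G$ has a gap. $\h$

\begin{Corollary} A compact Lie group acting continuously by linear isometries on an infinite-dimensional Hilbert space has a gap.
\end{Corollary}
{\bf Proof.} Closed subgroups of a compact Lie group satisfy the descending chain condition. Among the vectors whose orbits span finite-dimensional spaces we can thus choose $y$ with minimal stabilizer. If $e\perp Gy$ is another such vector, then $G_{y+e}=G_y\cap G_e$, and so $G_y$ fixes $e$. Hence $G_y$ acts trivially on $(Gy)^\perp$. For any finite-dimensional invariant $H_0\supset Gy$, the stabilizer of a principal vector therefore acts trivially on $H_0^\perp\ne\{0\}$. Taking $v=-u\ne0$ shows that condition (c) of Theorem~\ref{compact} fails. $\h$

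\medskip
In contrast, the compact group of all sign changes in $\ell^2$ has the refinement property by Theorem~\ref{refl}.

\section{Duality for Permutation Groups}

Let $G$ be a group of permutations of a set $I$, acting on $\ell^2(I)$ by $(\gamma x)(i)=x(\gamma^{-1}i)$. We write $\one_B$ for the characteristic function of $B\subset I$. For a finite set $A\subset I$, let $G_A$ be the subgroup fixing every point of $A$. The {\em algebraic closure} of $A$ (see \cite{ca}) is
\begin{equation*}
\acl(A):=\big\{i\in I\;\big|\;\text{the orbit }G_Ai\text{ is finite}\big\},
\end{equation*}
and we put $I_0:=\acl(\emptyset)$. Two classical facts will be used. {\em Neumann's lemma} \cite{ne} states that if $B,Z\subset I$ are finite and all points of $B$ have infinite orbits under a permutation group, then $\gamma B\cap Z=\emptyset$ for some element $\gamma$ of that group. The {\em sunflower lemma} states that every infinite sequence of $q$-element sets has an infinite subsequence in which any two terms have the same intersection.

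\begin{Theorem}{\bf(permutation groups).}\label{perm} The following assertions are equivalent:
\begin{enumerate}
\item The action of $G$ on $\ell^2(I)$ has the refinement property.
\item This action has no gap.
\item $I_0$ is finite, and $\acl(A)=A\cup I_0$ for every finite $A\subset I$.
\end{enumerate}
In this case \eqref{RP} holds with $M=1$ and $F=\{\one_{\{i\}}\mid i\in I_0\}$.
\end{Theorem}

We first show how to pass from $G$ to $G_A$. By a {\em bounded construction} for $G_A$ we mean data $u_n,v_n,y,e_j$ that satisfy the assumptions of Lemma~\ref{gap} for this group and vanish on $A$, where $u_n,v_n$ take values in $[-1,1]$, $y\in\ell^1(I)$, and the $e_j$ have finite supports. The functions \eqref{sup} are then automatically finite on the dense subspace of finitely supported vectors.

\begin{Lemma}\label{pin} If $G_A$ has a bounded construction for some finite $A$, then $G$ has a gap.
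\end{Lemma}
{\bf Proof.} We may assume that $A\ne\emptyset$. Let $s$ vanish off $A$ and take distinct values greater than one on $A$. For $\gamma\in G\setminus G_A$, the restriction of $\gamma(s+u_n)$ to $A$ is bounded above by the vector $s'$ that equals $s(\gamma^{-1}i)$ when $\gamma^{-1}i\in A$ and equals $1$ otherwise. Only finitely many such vectors occur, and each has $s'\ne s$ and $\|s'\|\le\|s\|$. Hence there is $\kappa>0$ such that
\begin{equation*}
\la\gamma(s+u_n),s\ra\le\|s\|^2-\kappa\quad\text{for all }\gamma\in G\setminus G_A\text{ and all }n,
\end{equation*}
and likewise for $v_n$. Replace $u_n,v_n,y$ by $s+u_n$, $s+v_n$, $Ts+y$, where $T\kappa\ge2\|s\|_\infty\|y\|_1+1$. At the point $Ts+y$, the elements outside $G_A$ fall short of the two suprema in \eqref{sup} by at least one. Thus each supremum is the old one plus $T\|s\|^2$, and maximizing sequences eventually involve only $G_A$. Lemma~\ref{gap} now applies to $G$. $\h$

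\medskip\noindent
{\bf Proof of Theorem~\ref{perm}.} Assume (c), and take $u\in\ell^2(I)$ and $J\subset I\setminus I_0$. For every finite $Z\subset I$, Neumann's lemma gives $\gamma_Z\in G_{Z\setminus J}$ with $\gamma_Z(Z\cap J)\cap Z=\emptyset$. As $Z$ increases, the bounded net $\gamma_Z^{-1}u$ converges coordinatewise, hence weakly, to $u\one_{I\setminus J}$. Thus $u\one_{I\setminus J}\prec u$. For any $\theta\colon I\to[0,1]$ equal to one on $I_0$, it follows that
\begin{equation*}
\theta u=\int_0^1u\one_{\{\theta>t\}}\,dt\prec u.
\end{equation*}
Given $u$ and $v$, at each $i\notin I_0$ with $u(i)v(i)<0$ replace an entry of smaller modulus by zero and the other entry by $u(i)+v(i)$. The result is a refinement with $|u'|\le|u+v|$ off $I_0$ and $u'=u$ on $I_0$. This proves (a) with the stated $M$ and $F$. Since (a) implies (b), it remains to find a bounded construction when (c) fails. There are three cases.

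\smallskip
{\bf Case 1:} {\em $\acl(A)$ is infinite for some finite $A$.} Then $G_A$ has distinct finite orbits $B_0,B_1,\ldots$ outside $A$, and Example~\ref{fixed} with $b_j:=\one_{B_j}$ is a bounded construction.

\smallskip
From now on all algebraic closures of finite sets are finite. Since (c) fails, there are a finite $A_1$ and a point $b\in\acl(A_1)\setminus(A_1\cup I_0)$. Take $A_1$ minimal for this $b$. It is nonempty, so we can pick $a\in A_1$ and put $A:=A_1\setminus\{a\}$, $L:=G_A$. The orbit $Lb$ is infinite, while the orbit $L_ab$ under the stabilizer of $a$ has a finite number $q$ of points. Hence $La$ is infinite as well. Consider the directed graph on $La\cup Lb$ with the arcs $(\gamma a,\gamma b)$, $\gamma\in L$. It is $L$-invariant, has no loops, and has no vertex in $A$. The set $O(i)$ of out-neighbors of $i$ has $q$ elements if $i\in La$ and is empty otherwise.

\smallskip
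{\bf Case 2:} {\em $b$ has finitely many in-neighbors.} The graph is then locally finite. The component $Q$ of $a$ in the underlying undirected graph therefore lies in $\acl(A_1)$ and is finite. Choose distinct components $Q_j=\tau_jQ$ with $\tau_j\in L$, $j\ge1$, and put
\begin{equation*}
y_n:=\sum_{j=1}^n2^{-j}\tau_j\big(\one_{\{a\}}-\one_{\{b\}}\big),\qquad u_n:=y_n+\frac12\sum_{j=1}^n\one_{Q_j},\qquad v_n:=y_n-\frac12\sum_{j=1}^n\one_{Q_j}.
\end{equation*}
Let $y:=\lim y_n$, so that $w=2y$. Since $y$ has zero sum on every component,
\begin{equation*}
\la\gamma u_n,y\ra=\la\gamma v_n,y\ra=\la\gamma y_n,y\ra\le\|y\|^2\quad\text{for all }\gamma\in L.
\end{equation*}
Hence $f_1(y)=f_2(y)=\|y\|^2$. Along a maximizing sequence $\gamma_ku_{n_k}$ we have $\gamma_ky_{n_k}\to y$. For fixed $j$ and large $k$, the support of $\gamma_ky_{n_k}$ thus meets $Q_j$. This means that $Q_j=\gamma_kQ_l$ for some $l\le n_k$, and so $\la\gamma_ku_{n_k},\one_{Q_j}\ra=|Q|/2$. We obtain a bounded construction with $e_j:=|Q|^{-1/2}\one_{Q_j}$.

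\smallskip
{\bf Case 3:} {\em $b$ has infinitely many in-neighbors.} The sunflower lemma gives distinct in-neighbors $i_1,i_2,\ldots$ of $b$ and a set $C$ with $O(i_k)\cap O(i_l)=C$ for $k\ne l$. Then $1\le|C|\le q$ and $i_k\notin C$. A {\em cluster of size $N$} is an $L$-translate $(W',C')$ of $(\{i_1,\ldots,i_N\},C)$, and we call the points of $C'$ its {\em centers}. Each center is an out-neighbor of every point of $W'$, whereas any other vertex has at most $q+1$ in-neighbors in $W'\cup C'$. Define
\begin{equation*}
\beta_1:=1,\qquad\alpha_m:=2^{-m}\beta_m,\qquad\beta_{m+1}:=\alpha_m/2,\qquad N_m:=6(q+1)2^m.
\end{equation*}
At stage $m=1,2,\ldots$ choose $\beta_m^{-2}$ clusters of size $N_m$; this number is an integer. By Neumann's lemma we can arrange that the sets $W'\cup C'\cup O(W'\cup C')$ of all chosen clusters are pairwise disjoint. Let $D_m$ be the union of the sets $W'\cup C'$ over the stages $1,\ldots,m$. Then:
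\begin{equation}\label{heavy}
\text{a vertex has more than $q+1$ in-neighbors in $D_m$ if and only if it is a center in $D_m$.}
\end{equation}
On each cluster of stage $m$ put $u=v=\alpha_m$ on $W'$ and $u=-v=\beta_m$ on $C'$, and put $u=v=0$ elsewhere. Let
\begin{equation*}
u_n:=u\one_{D_n},\qquad v_n:=v\one_{D_n},\qquad y:=\sum_{m\ge1}2^{-m}|D_m|^{-1}\one_{D_m}.
\end{equation*}
Since $\sum_m\beta_m^{-2}N_m\alpha_m^2=6(q+1)$, we have $u_n+v_n\to w:=u+v$ in $\ell^2(I)$. We claim that for all $m,n$ and $\gamma\in L$, with $D':=\gamma^{-1}D_m$,
\begin{equation}\label{layers}
\sum_{D'}u_n\le\sum_{D_m}u\qquad\text{and}\qquad\sum_{D'}v_n\le\sum_{D_m}v.
\end{equation}
Put $\theta:=\alpha_m/2$. We have $u\ge2\theta$ on $D_m$ and $0\le u\le\theta$ off $D_m$, while $|D'|=|D_m|$. This gives the first inequality. It also shows that its two sides differ by at least $\theta$ unless $D'=D_m$ and $n\ge m$.

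To prove the second inequality, subtract $\theta$ from every term on both sides. The terms outside $D_m$ become nonpositive, so it suffices to compare the contributions of a cluster $(W',C')$ of stage $l\le m$. On the right it contributes
\begin{equation*}
t:=N_l(\alpha_l-\theta)-|C|(\beta_l+\theta)\ge3(q+1)\beta_l-2q\beta_l\ge(q+1)\alpha_l.
\end{equation*}
If $l>n$, its contribution on the left is nonpositive. If $l\le n$ and $C'\subset D'$, that contribution is at most $t$, because only positive terms are omitted. If $l\le n$ and some $c\in C'$ is not in $D'$, then $\gamma c\notin D_m$. All points of $\gamma(W'\cap D')$ are in-neighbors of $\gamma c$ in $D_m$, and so $|W'\cap D'|\le q+1$ by \eqref{heavy}. The contribution is then at most $(q+1)\alpha_l\le t$. This proves \eqref{layers}.

It follows that $f_1(y)=\sum_Iuy$ and $f_2(y)=\sum_Ivy$, whence $f_1(y)+f_2(y)=\la w,y\ra$. Let $\gamma_ku_{n_k}$ be a maximizing sequence and fix $m$. For large $k$ we have $n_k\ge m$, and $\gamma_k$ preserves each of $D_1,\ldots,D_m$. By \eqref{heavy}, it then preserves the set $S_m$ of centers of stage $m$. For $e_m:=|S_m|^{-1/2}\one_{S_m}$ we conclude that $\la\gamma_ku_{n_k},e_m\ra=\beta_m|S_m|^{1/2}\ge1$. Thus we have a bounded construction, and Lemma~\ref{pin} completes the proof. $\h$

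\medskip
Condition (c) holds with $I_0=\emptyset$ for the group of all permutations of an infinite set, and also for the group of increasing bijections of $\mathbb Q$. By Remark~\ref{empty}, the sum rules for functions in $\Gamma_G$ then require only that the domains intersect. The shifts of $\mathbb Z^d$ have a gap, since fixing one point fixes all of them. So does the group of all permutations of $\N$ acting on two-element subsets, since fixing $\{1,2\}$ and $\{2,3\}$ fixes $\{1,3\}$.

The theorem also has a purely geometric consequence.

\begin{Corollary} Let $I$ be infinite. The sum of any two closed convex $G$-invariant subsets of $\ell^2(I)$ is closed if and only if $\acl(A)=A$ for every finite $A\subset I$.
\end{Corollary}
{\bf Proof.} If $\acl(A)=A$ for all finite $A$, then \eqref{RP} holds with $F=\emptyset$. The terms of a convergent sequence in the sum thus have bounded decompositions, and we can pass to weak limits. Conversely, suppose that all such sums are closed. Then $G$ has no gap, because $\partial(f_1+f_2)(0)$ is the closure of $\partial f_1(0)+\partial f_2(0)$ for sublinear $f_i\in\Gamma_G$. Hence condition (c) of Theorem~\ref{perm} holds. If $I_0\ne\emptyset$, then $e:=\one_{I_0}$ is a nonzero fixed vector. The closed convex invariant sets $\R e$ and $\{te+x\mid x\perp e,\ \|x\|<1,\ t\ge(1-\|x\|)^{-1}\}$ then have a nonclosed sum. Therefore $I_0=\emptyset$. $\h$

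\section{Duality for Symmetric Tensors}

Let $S^k$ be the space of symmetric tensors in the $k$-th Hilbert tensor power of $\ell^2$, with the natural action of the orthogonal group $G$ of $\ell^2$. We identify $u\in S^k$ with the polynomial $u(x):=\la u,x^{\otimes k}\ra$, so that $(\gamma u)(x)=u(\gamma^{-1}x)$. Distinct monomials are orthogonal and have squared norms at least $1/k!$. The space $S^2$ consists of the symmetric Hilbert--Schmidt operators, and its invariant functions are the spectral functions.

\begin{Theorem}{\bf(symmetric tensors).}\label{tensor} The action of $G$ on $S^k$ has the refinement property for $k=1,2$, and it has a gap for every $k\ge3$.
\end{Theorem}
{\bf Proof.} For $k=1$ we have $p_{\{a\}}(u)=\|u\|$ for any unit vector $a$. For $k=2$, choose an orthonormal basis in which $u+v$ is diagonal. Averaging over the sign changes of the first $n$ basis vectors and letting $n\to\infty$ shows that the diagonal parts of $u$ and $v$ form a refinement. Theorem~\ref{perm}, applied to the permutations of this basis, now gives $\rho(u,v)\le\|u+v\|$.

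Let $k\ge3$, and denote the standard basis of $\ell^2$ by $(b_i)$. Split $\N$ into consecutive blocks $B_m$ of sizes $3d_m^2$, where $d_m:=2^m$. Arrange the variables $x_i$, $i\in B_m$, into three $d_m\times d_m$ matrices $X,Y,Z$ and define
\begin{equation*}
h_m(x):=\operatorname{tr}(XYZ)\ \text{ if }k=3,\qquad h_m(x):=\sum_{i,j\in B_m,\ i<j}x_i^{k-2}x_j^2\ \text{ if }k\ge4.
\end{equation*}
In both cases $h_m$ is a sum of at least $d_m^3$ distinct monomials, and so $\|h_m\|^2\ge d_m^3/k!$. Furthermore,
\begin{equation}\label{hbound}
|h_m(x)|\le\sum_{i\in B_m}x_i^2(1-x_i^2)\quad\text{whenever }\|x\|\le1.
\end{equation}
This is immediate for $k\ge4$. For $k=3$, let $r\ge s\ge t$ be the Frobenius norms of the three matrices. Then $s^2,t^2\le1/2$, and the right-hand side is at least $(s^2+t^2)/2\ge rst\ge|h_m(x)|$.

Put $\beta_m:=d_m^{-3/2}$ and choose a strictly decreasing sequence $(\alpha_i)$ with $\beta_m\le\alpha_i\le2\beta_m$ for $i\in B_m$. Then $\sum_i\alpha_i^2<\infty$. With $D_n:=B_1\cup\cdots\cup B_n$, let
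\begin{equation*}
u_n:=\sum_{i\in D_n}\alpha_ib_i^{\otimes k}+\frac12\sum_{m\le n}\beta_mh_m,\qquad v_n:=\sum_{i\in D_n}\alpha_ib_i^{\otimes k}-\frac12\sum_{m\le n}\beta_mh_m,\qquad y:=\sum_i2^{-i}b_i^{\otimes k}.
\end{equation*}
We have $u_n+v_n\to w:=2\sum_i\alpha_ib_i^{\otimes k}$. From \eqref{hbound} and $|x_i|^k\le x_i^2(1+x_i^2)/2$ we get
\begin{equation}\label{quad}
\max\big\{|u_n(x)|,|v_n(x)|\big\}\le\sum_{i\in D_n}\alpha_ix_i^2\le Q(x):=\sum_i\alpha_ix_i^2\quad\text{whenever }\|x\|\le1.
\end{equation}
Hence the functions \eqref{sup} are finite on the dense subspace $E:=\spn\{x^{\otimes k}\mid x\in\ell^2\}$. By polarization, the polynomials $u_n$ are also uniformly Lipschitz on the unit ball.

Ky Fan's inequality gives $\sum_{i\le r}Q(\gamma^{-1}b_i)\le\sum_{i\le r}\alpha_i$ for all $r$ and $\gamma\in G$. Therefore
\begin{equation}\label{fan}
\la\gamma u_n,y\ra=\sum_i2^{-i}u_n(\gamma^{-1}b_i)\le\sum_r2^{-r-1}\sum_{i\le r}Q(\gamma^{-1}b_i)\le\sum_i2^{-i}\alpha_i,
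\end{equation}
and the same holds for $v_n$. Taking the identity for $\gamma$ and letting $n\to\infty$, we see that $f_1(y)=f_2(y)=\la w,y\ra/2$.

Let $\gamma_lu_{n_l}$ be a maximizing sequence. All the inequalities used in \eqref{fan} become equalities in the limit. Thus $Q(\gamma_l^{-1}b_i)\to\alpha_i$ and $u_{n_l}(\gamma_l^{-1}b_i)\to\alpha_i$ for every $i$. Since $(\alpha_i)$ decreases strictly and the vectors $\gamma_l^{-1}b_i$ are orthonormal, induction on $i$ shows that the distance from $\gamma_l^{-1}b_i$ to $\{\pm b_i\}$ tends to zero. Then \eqref{quad} forces $n_l\to\infty$.

If $k$ is odd, the sign is eventually positive, because $u_n(-b_i)=-\alpha_i$ for $i\in D_n$. If $k$ is even, the polynomials $u_n$ are invariant under sign changes of the variables. In either case
\begin{equation*}
\la\gamma_lu_{n_l}-u_{n_l},x^{\otimes k}\ra=u_{n_l}(\gamma_l^{-1}x)-u_{n_l}(x)\to0
\end{equation*}
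for every finitely supported unit vector $x$. Each $h_m$ is a finite linear combination of such tensors $x^{\otimes k}$. For the orthonormal sequence $e_m:=h_m/\|h_m\|$ in $E$ we therefore obtain
\begin{equation*}
\lim_{l\to\infty}\la\gamma_lu_{n_l},e_m\ra=\frac{\beta_m\|h_m\|}2\ge\frac1{2\sqrt{k!}}.
\end{equation*}
Lemma~\ref{gap} shows that $G$ has a gap. $\h$

\begin{thebibliography}{99}
\small
\bibitem{ab} H. Attouch and H. Brezis, Duality for the sum of convex functions in general Banach spaces, in {\em Aspects of Mathematics and Its Applications}, North-Holland, Amsterdam, 1986, 125--133.

\bibitem{bl} J. M. Borwein and A. S. Lewis, Partially finite convex programming, Part I: quasi relative interiors and duality theory, {\em Math. Program.} 57 (1992), 15--48.

\bibitem{brlz} J. M. Borwein, J. Read, A. S. Lewis and Q. J. Zhu, Convex spectral functions of compact operators, {\em J. Nonlinear Convex Anal.} 1 (2000), 17--35.

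\bibitem{br} G. E. Bredon, {\em Introduction to Compact Transformation Groups}, Academic Press, New York, 1972.

\bibitem{bbc} H. T. B\`ui, M. N. B\`ui and C. Clason, Convex analysis in spectral decomposition systems, arXiv:2503.14981.

\bibitem{ca} P. J. Cameron, {\em Oligomorphic Permutation Groups}, Cambridge University Press, Cambridge, 1990.

\bibitem{cmns} D. V. Cuong, B. S. Mordukhovich, N. M. Nam and G. Sandine, Generalized differentiation and duality in infinite dimensions under polyhedral convexity, arXiv:2106.15777.

\bibitem{ep} M. L. Eaton and M. D. Perlman, Reflection groups, generalized Schur functions, and the geometry of majorization, {\em Ann. Probab.} 5 (1977), 829--860.

\bibitem{fs} D. Filipovi\'c and G. Svindland, Optimal capital and risk allocations for law- and cash-invariant convex functions, {\em Finance Stoch.} 12 (2008), 423--439.

\bibitem{gt} M. S. Gowda and M. Teboulle, A comparison of constraint qualifications in infinite-dimensional convex programming, {\em SIAM J. Control Optim.} 28 (1990), 925--935.

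\bibitem{jst} E. Jouini, W. Schachermayer and N. Touzi, Optimal risk sharing for law invariant monetary utility functions, {\em Math. Finance} 18 (2008), 269--292.

\bibitem{lm} M. Landsberger and I. Meilijson, Co-monotone allocations, Bickel--Lehmann dispersion and the Arrow--Pratt measure of risk aversion, {\em Ann. Oper. Res.} 52 (1994), 97--106.

\bibitem{le} A. S. Lewis, Group invariance and convex matrix analysis, {\em SIAM J. Matrix Anal. Appl.} 17 (1996), 927--949.

\bibitem{lnty} N. N. Luan, N. M. Nam, N. N. Thieu and N. D. Yen, Relationships between polyhedral convex sets and generalized polyhedral convex sets, arXiv:2212.12100.

\bibitem{ne} P. M. Neumann, The structure of finitary permutation groups, {\em Arch. Math.} 27 (1976), 3--17.

\bibitem{ns} K. F. Ng and W. Song, Fenchel duality in infinite-dimensional setting and its applications, {\em Nonlinear Anal.} 55 (2003), 845--858.

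\bibitem{r} R. T. Rockafellar, {\em Convex Analysis}, Princeton University Press, Princeton, 1970.

\bibitem{tf} K. Tintarev and K.-H. Fieseler, {\em Concentration Compactness: Functional-Analytic Grounds and Applications}, Imperial College Press, London, 2007.
\end{thebibliography}
\end{document}
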